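# A sharp threshold for joint estimation of sparse networks related by an unknown hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of related individuals are often estimated jointly, although the relationships between the individuals may themselves be unknown. We consider $J$ sparse random networks on $P$ variables at the leaves of an unknown $b$-ary tree, with edge status inherited along each branch with probability $\theta$. Each individual supplies a fixed amount of evidence on each candidate edge, independently across edges, measured by a chi-square divergence $\chi$. When $J$ grows faster than $\log P$ and at most as a small power of $P$, we prove a sharp threshold at $(1+\theta^2\chi)^b=1+\chi$. Above it, the whole tree can be recovered in time $P^2J^{O(\log\log J)}$, and $P^\delta$ edges of the ancestral network can be listed without error, for some $\delta>0$. Below it, almost no individual can be matched with a sibling, and no edge of any network can be found even if the tree is given. For standardized Gaussian dynamic Bayesian networks, observed for one transition from randomized initial states, we obtain upper and lower bounds on the number of experiments needed per individual. These depend on neither $P$ nor $J$. They coincide for in-degree one and, to first order, for weak effects at any fixed in-degree.

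## 1. Introduction

Network inference is often carried out for a panel of related units, such as cell lines or patients, which we call individuals. The data on one individual are typically too few to reveal its network. Joint estimators compensate by shrinking the networks toward one another [Werhli and Husmeier (2008), Penfold et al. (2012), Danaher, Wang and Witten (2014)].

Oates et al. (2014) modeled each individual network as a random edit of one latent network, with no sharing of parameters. They gave an exact algorithm for dynamic Bayesian networks (DBNs) and a bound on what one individual can gain from the others. Real panels have more structure than this: cancers, for example, divide into types and subtypes. Exact computation remains possible when this hierarchy is a known tree [Oates and Mukherjee (2014)].

Oates et al. (2014) identified the case in which both the hierarchy and the networks are unknown as a further challenge. Oates et al. (2016) gave an integer program for a version of this problem, and their experiments suggested that it is very difficult. The difficulty appears circular. Edges are found by pooling relatives, while relatives are recognized by their shared edges.

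We determine when this circle can be broken for sparse networks. Suppose that each group divides into $b$ subgroups and that an edge is inherited with probability $\theta$. Let $\chi$ be the chi-square divergence between one individual's evidence on an edge when it is present and when it is absent. The deciding condition is

$$(1+\theta^2\chi)^b>1+\chi. \tag{1}$$

It says that $b$ siblings together carry more evidence about their parent's network than one of them carries about its own.

All our results are asymptotic, with $J$ growing faster than $\log P$ and at most as a small power of $P$. The first three contributions below assume that evidence is independent across edges.

- *Theory.* Under (1), maximum likelihood recovers the hierarchy exactly. This holds for all trees with leaves at a common depth, at least $b$ children per internal vertex, and unknown inheritance probabilities in $[\theta,\bar\theta]$, where $\bar\theta<1$. For regular trees, edges can then be discovered, and both tasks are impossible under the reverse strict inequality. The hierarchy thus becomes learnable at the same point at which knowing it first allows an edge to be found.

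- *Computation.* Under (1), a regular hierarchy can be recovered in time $P^2J^{O(\log\log J)}$.

- *Exchangeability.* For regular trees with $b\theta^2<1$ and $\log P=J^{o(1)}$, methods that pool each edge's evidence symmetrically over individuals find no edge, however large the constant $\chi$ is.

- *DBNs.* For standardized Gaussian DBNs observed for one transition from randomized states, a bounded number of experiments per individual suffices. We locate the critical number exactly for in-degree one and asymptotically for weak effects.

Existing guarantees for joint estimation mostly concern shared structure. For example, Zhang, Zheng and Honorio (2021) recover a common support from few samples per individual when parameters are perturbations of a common value. Chen et al. (2026) recover a hierarchy of populations of networks that are directly observed.

The closest mathematical work concerns broadcasting on trees, where $b\theta^2=1$ is the bound of Kesten and Stigum (1966). When $b\theta^2>1$, phylogenies can be reconstructed from few characters, even with noisy leaves [Mossel (2004), Daskalakis, Mossel and Roch (2011)]. With noiseless leaves and many states this bound can be passed [Mossel and Steel (2004), Mossel, Roch and Sly (2011)]. Janson and Mossel (2004) used a chi-square type recursion to show that, when $b\theta^2<1$, sufficiently strong leaf noise destroys information about the root. They did not locate the critical noise level. Our characters are rare, since a sparse network uses order $P$ of its $P^2$ candidate edges, and for our two tasks this leads to an exact critical level.

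Our proofs borrow the chi-square recursion, the random cluster representation and level-by-level reconstruction from this literature. Divergence of a scalar recursion also governs message passing for a small hidden community [Deshpande and Montanari (2015), Hajek, Wu and Xu (2018)]. The special role of square-root sparsity is familiar from sparse detection [Donoho and Jin (2004)].

Section 2 gives the model and the threshold, and Section 3 treats DBNs. Section 4 derives critical sample sizes and the cost of assuming exchangeability. Section 5 discusses limitations. Proofs are in the Appendices.

## 2. Inference under an unknown hierarchy: The general case

### 2.1. Hierarchical model

A *hierarchy* $T$ is a rooted tree whose leaves are the individuals $\mathcal J=\{1,\dots,J\}$, with an inheritance probability $\theta_e$ on each branch $e$. Its *topology* is the rooted leaf-labeled tree without these probabilities. We use "vertex" and "branch" for the hierarchy, and "variable" and "edge" for the networks.

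Fix an integer $b\ge2$ and $0<\theta\le\bar\theta<1$. Let $\mathcal T$ be the class of hierarchies in which all leaves have the same depth $h$, every internal vertex has at least $b$ children, and every $\theta_e$ lies in $[\theta,\bar\theta]$. This class includes the exchangeable model ($h=1$) and nested subtypes of unequal sizes. A hierarchy in $\mathcal T$ is *regular* if every internal vertex has exactly $b$ children and every $\theta_e$ equals $\theta$. In that case $J=b^h$.

### 2.2. Network prior

Each vertex $v$ carries a directed network $G^v$ on $P$ variables. The network $G$ at the root is the *latent network*. Fix a mean in-degree $d>0$ and put $\varepsilon=d/P$.

The $P^2$ candidate edges evolve independently. Each is present in $G$ with probability $\varepsilon$. Along a branch $e$, its status is copied with probability $\theta_e$ and is otherwise redrawn as Bernoulli($\varepsilon$).

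For $\varepsilon=1/2$ this is the structural Hamming prior of Oates et al. (2014), with $\theta_e=\tanh(\lambda/2)$ for inverse temperature $\lambda$. Taking $\varepsilon=d/P$ penalizes gains and losses differently, so that every network stays sparse.

### 2.3. An information sharing threshold

For each candidate edge $a$ and individual $j$ we observe a score $Z_a^j$. Write $\mathbb E_0$ for expectation when the edge is absent from all individuals.

**Assumption (Independent evidence).** Given the networks, the scores are independent. The law of $Z_a^j$ is $Q_1$ if $a\in G^j$ and $Q_0$ otherwise. These laws are fixed and known, and $\ell=dQ_1/dQ_0$ satisfies $\mathbb E_0\ell^s<\infty$ for some $s>2$.

Put $\chi=\mathbb E_0(\ell-1)^2$. Individual-specific parameters are integrated out in $Q_1$. For example, suppose that each variable of a linear Gaussian DBN is displaced from baseline in a separate experiment, and that one transition is recorded. If effects have independent random signs and signal-to-noise ratio $\nu$, then $Q_0=N(0,1)$, $Q_1$ is the equal mixture of $N(\pm\sqrt\nu,1)$, and $\chi=\cosh\nu-1$.

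Let $\psi(x)=(1+\theta^2x)^b-1$. The ratio $\psi(x)/x$ increases strictly from $b\theta^2$ to infinity. Define $\chi_*=0$ if $b\theta^2\ge1$, and otherwise let $\chi_*$ be the positive fixed point of $\psi$. Then (1) is equivalent to $\chi>\chi_*$. For binary trees,

$$\chi_*=\max\{0,(1-2\theta^2)/\theta^4\}.$$

**Theorem 1.** *Under independent evidence, there are constants $\delta>0$ and $A<\infty$, depending only on $b,\theta,\bar\theta,d,Q_0,Q_1$, such that the following hold as*

$$J\to\infty,\qquad P\ge J^A,\qquad \log P=o(J). \tag{2}$$

*(a) Suppose that $\chi>\chi_*$.*

- *(i) The maximum likelihood estimator over $\mathcal T$ has the topology of $T$ with probability tending to one, uniformly over $T\in\mathcal T$.*
- *(ii) If $T$ is regular, there is a list of candidate edges, computed without knowing $T$, that with probability tending to one has at least $P^\delta$ entries, all belonging to $G$.*

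*(b) Suppose that $\chi<\chi_*$ and that $T$ is uniform over the regular hierarchies.*

- *(i) If an estimator proposes a sibling for each individual, the expected fraction of correct proposals is $O(1/\log J)$.*
- *(ii) If an estimator, which may use $T$, proposes one candidate edge, the probability that it belongs to any of the networks $G^v$ is at most $P^{-\delta}$.*

*Proof.* See Appendices A–C.

By (a)(i), any estimator that requires the topology as input can be reproduced without it, with probability tending to one.

To see informally why both tasks have the same threshold, consider a pattern of scores that has probability $\alpha$ for an absent edge and $\pi$ for an inherited one. Its count over all candidate edges is shifted by about $dP\pi$, against noise of order $P\sqrt\alpha$. The count therefore reveals relatedness when $\pi^2/\alpha$ is large. To discover edges we need $P^2\alpha$ small and $P\pi$ large, which again requires $\pi^2/\alpha$ to be large. The chi-square divergence controls this ratio, and pooling over one further level of the hierarchy applies $\psi$ to the divergence.

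### 2.4. Efficient estimation

Exhaustive search over hierarchies can be replaced by the following procedure, in which a *clade* is the subtree below a vertex.

1. Guess a clade of $O(\log\log J)$ individuals.
2. Pool its scores by belief propagation, and correlate the result with the scores of the other individuals. Use these correlations to enlarge the clade repeatedly until the hierarchy is complete.
3. Among the hierarchies obtained from all initial guesses, return the most likely.

**Proposition 1.** *In the setting of Theorem 1(a), with $A$ sufficiently large, this procedure recovers a regular hierarchy with probability tending to one, using $P^2J^{O(\log\log J)}$ operations.*

*Proof.* See Appendix D, which specifies the procedure in full.

## 3. Inference under an unknown hierarchy: DBNs

The example in Section 2.3 uses $P$ experiments per individual. We now allow only a fixed number $n$. The $P^2$ scores are then computed from $2nP$ numbers and are strongly dependent.

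### 3.1. DBN formulation

Let $d$ be a positive integer and divide the variables into $d$ groups of equal size. Every target variable $p$ has one parent in each group. This parent is uniform at the root. Along a branch $e$ it is copied with probability $\theta_e$ and is otherwise redrawn uniformly. These processes are independent over targets and groups, so each single candidate edge follows the law of Section 2.2.

Each individual undergoes $n$ experiments. In each, the initial state $X$ is drawn independently from $N(0,I_P)$, and we observe $X$ and the next state

$$Y_p=\sum_{i\text{ parent of }p}\beta_{pi}X_i+\sigma_p\xi_p,\qquad \sigma_p^2=1-\sum_{i\text{ parent of }p}\beta_{pi}^2.$$

The $\xi_p$ are independent standard normal variables. The coefficients are drawn independently for each edge and individual from a known prior on $[-\bar\beta,\bar\beta]$, with $d\bar\beta^2<1$. Every variable then has unit variance, so its marginal law carries no information about the networks.

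### 3.2. The threshold for DBNs

For independent draws $\beta_l,\beta_l'$ from the prior, define

$$\Lambda_k=\mathbb E\Big(1-\sum_{l=1}^k\beta_l\beta_l'\Big)^{-n},\qquad \chi=\Lambda_1-1,\qquad \chi_+=\Lambda_d^{1/d}-1.$$

**Theorem 2.** *For this DBN model, under (2), the conclusions of Theorem 1(a) hold if $\chi>\chi_*$, and those of Theorem 1(b) hold if $\chi_+<\chi_*$. The constants depend only on $b,\theta,\bar\theta,d,n$ and the coefficient prior. For $d=1$ we have $\chi_+=\chi$, so the threshold is exact.*

*Proof.* See Appendix E.

## 4. Consequences

### 4.1. Critical sample sizes

Let the coefficients be $\pm\beta$ with equal probability. If $\beta\to0$ and $n\beta^2\to\nu$, then $\Lambda_k\to(\cosh\nu)^k$. Both $\chi$ and $\chi_+$ therefore tend to $\cosh\nu-1$, and Theorem 2 gives the following.

**Corollary.** *Fix any in-degree $d$, suppose that $b\theta^2<1$, and put $\nu_*=\operatorname{arccosh}(1+\chi_*)$. Fix $\nu>0$ and let $n=\lfloor\nu/\beta^2\rfloor$. For all sufficiently small $\beta$, the conclusions of Theorem 1(a) hold if $\nu>\nu_*$, and those of Theorem 1(b) hold if $\nu<\nu_*$.*

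The bounds are already close for moderate effects. Take $b=2$, $\theta=0.6$ and $\beta=0.3$, so that $\chi_*\approx2.16$. In the limit (2) with $d=1$, both tasks are impossible with 19 experiments per individual and possible with 20. With $d=3$, both are impossible with 17 and possible with 20.

### 4.2. Nonexchangeability

Call an estimator *edgewise exchangeable* if it uses only the unordered collection of $J$ scores of each candidate edge. Under independent evidence, the posterior for the latent network in the exchangeable model is of this kind.

**Proposition 2.** *Assume independent evidence, with any value of $\chi$. Let $T$ be regular with $b\theta^2<1$. Assume (2) with $A$ sufficiently large, and $\log P=J^{o(1)}$. Then an edge proposed by an edgewise exchangeable estimator belongs to $G$ with probability tending to zero.*

*Proof.* See Appendix D.

This parallels the census threshold of Mossel and Peres (2003). When $b\theta^2<1$ and $\chi>\chi_*$, learning the hierarchy turns an analysis that finds no edge into one that finds $P^\delta$ of them.

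## 5. Discussion

For regular hierarchies and independent evidence, learning who is related to whom and discovering edges become possible at the same signal strength. Above that point the topology need not be supplied in advance.

Several restrictions should be kept in mind. The exponent $A$ has not been optimized and may be large near the threshold. The converse is proved for regular hierarchies, so for the class $\mathcal T$ the threshold is sharp in the worst-case sense. The discovered edges may be a vanishing fraction of $G$; indeed, when $b\theta<1$, an edge of $G$ is inherited by some individual with probability at most $(b\theta)^h\to0$. The DBN results use standardized variables and randomized initial states, and do not cover long observational time courses with feedback.

We leave open the critical case $\chi=\chi_*$, the gap between $\chi$ and $\chi_+$ for strong effects with $d>1$, and whether the factor $\log\log J$ can be removed from the exponent of the running time.

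## Appendix A: The information recursion

Constants $C,c>0$ depend only on the fixed model parameters and may change from line to line. Inequalities are asserted for large $J$, and $A$ is increased finitely many times. A hierarchy has at most $2J$ vertices and depth $h\le\log_bJ$. Leaves have height zero.

Fix one candidate edge. Call a branch *open* if the status is copied along it. Let every vertex draw an independent Bernoulli($\varepsilon$) variable in advance, and call the vertex an *origin* if this variable equals one. The edge is present on an open cluster exactly when the highest vertex of the cluster is an origin.

For a set $U$ of vertices, let $[U]$ be the set of branches of the smallest subtree containing $U$, and put $\rho(U)=\prod_{e\in[U]}\theta_e$. For $W\subseteq\mathcal J$, let $k(W)$ be the number of clusters meeting $W$, and let $k_v(W)$ count those that do not contain $v$. All members of $W$ carry the edge with probability $\mu(W)=\mathbb E\varepsilon^{k(W)}$. Hence

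$$\varepsilon\rho(W)\le\mu(W)\le\varepsilon\rho(W)+\varepsilon^2\qquad(W\ne\emptyset). \tag{3}$$

For $x>0$, define $\langle w,w'\rangle_x=\sum_Wx^{|W|}w(W)w'(W)$, with norm $|w|_x$. If $\mathbb E_0g=0$ and $\mathbb E_0g^2=x$, the products $g_W=\prod_{j\in W}g(Z^j)$ are orthogonal under $\mathbb E_0$, and $\mathbb E_0(\sum_Ww(W)g_W)^2=|w|_x^2$.

For $B\subseteq\mathcal J$, put

$$I_v(B)=\sum_{\emptyset\ne W\subseteq B}x^{|W|}\rho(W\cup v)^2.$$

If $B$ lies below an internal vertex $v$, and $B_u$ is its part below the child $u$, then splitting $W$ among the children gives

$$1+I_v(B)=\prod_u\{1+\theta_{vu}^2I_u(B_u)\}. \tag{4}$$

Let $x_0=x$ and $x_{r+1}=\psi(x_r)$. A regular clade $B$ of height $r$ with top $v$ has $I_v(B)=x_r$.

**Lemma 1.** *(i) If $x>\chi_*$, there is $\kappa>0$ with $1+\theta^2x_r\ge\exp(\kappa b^r)$ for all $r\ge0$.*

*(ii) If $x<\chi_*$, there is $M<\infty$ with $1+I_v(\mathcal J)\le M$ for every vertex of every regular hierarchy.*

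*Proof.* (i) The numbers $y_r=1+\theta^2x_r$ exceed one and tend to infinity. Since $y_{r+1}\ge\theta^2y_r^b$ and $b\ge2$, we have $\theta^2y_{r+1}\ge(\theta^2y_r)^b$. Iterate from any index at which $\theta^2y_r>1$.

(ii) Here $x_r\le x\{\psi(x)/x\}^r$, so $\sum_rx_r<\infty$. Replace $\theta_e$ by one on the path from $v$ to the root. This increases $1+I_v(\mathcal J)$ and makes it factorize over the clade of $v$ and the subtrees attached to the path. If $v$ has height $r$, the product is at most

$$(1+x_r)\prod_{l\ge r}(1+\theta^2x_l)^{b-1}\le\exp\Big(b\sum_lx_l\Big).\qquad\square$$

## Appendix B: Proof of Theorem 1(a)

### B.1. Test statistics

Choose a finite partition of the score space such that $g=\mathbb E_0(\ell\mid\text{partition})-1$ has $x:=\mathbb E_0g^2>\chi_*$. Then $|g|\le K$ for a constant $K$. The mean of $g$ is zero under $Q_0$ and $x$ under $Q_1$.

Let $D$ be a set of $O(\log J)$ individuals. Let $w$ be supported on the nonempty subsets of $D$, with $|w|_x=1$. Put

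$$F=\sum_Ww(W)g_W,\qquad S=\sum_aF(Z_a).$$

By Cauchy–Schwarz, $|F|\le H:=(1+K^2/x)^{|D|/2}$, and $H\le P^{1/4}$ for large $A$. Since $\mathbb E_TS=P^2\langle w,\mu_T\rangle_x$, equation (3) gives

$$|\mathbb E_TS-dP\langle w,\rho_T\rangle_x|\le d^2(1+x)^{|D|/2}\le P. \tag{5}$$

Also $\mathbb E_TF^2\le1+|D|\varepsilon H^2\le2$. Bernstein's inequality yields

$$\Pr(|S-\mathbb E_TS|\ge tP)\le2e^{-t/6}\qquad(t\ge1). \tag{6}$$

For part (i) we use only the weaker bound

$$\Pr(|S-\mathbb E_TS|\ge J^{31}P)\le\exp(-J^4). \tag{7}$$

### B.2. Separation of hierarchies

**Lemma 2.** *If $T,T'\in\mathcal T$ have different topologies, there is a set $D$ of at most $C\log J$ individuals such that*

$$\Delta^2:=\sum_{\emptyset\ne U\subseteq D}x^{|U|}\{\rho_T(U)-\rho_{T'}(U)\}^2\ge J^{64}.$$

*Proof. Step 1: a discrepant pair.* Give each branch the length $-\log\theta_e\ge\tau:=-\log\bar\theta$. The unrooted topology, with a root of degree two suppressed, determines the root as the midpoint of a path with the most branches. The two unrooted topologies therefore differ.

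Hence one tree displays a quartet $j_1j_2|j_3j_4$ that the other does not [Semple and Steel (2003)]. Writing $d_{il}$ for the distance between $j_i$ and $j_l$, the quantity $d_{13}+d_{24}-d_{12}-d_{34}$ is at least $2\tau$ in that tree and at most zero in the other. Some distance thus differs by at least $\tau/2$. After exchanging $T$ and $T'$ if necessary, there are $j,j'$ with

$$\rho_T(\{j,j'\})\le e^{-\tau/2}\rho_{T'}(\{j,j'\}). \tag{8}$$

*Step 2: an informative set in $T$.* Let $m=\lceil C_1\log J\rceil$ and $r_*=\lfloor\log_bm\rfloor$. We find a vertex $v$ and $k$ of its children, of height $r$, whose clades contain neither $j$ nor $j'$, with $m/b\le kb^r\le m$.

- If $h\ge r_*+2$, there are at least four vertices of height $r_*$. Take one whose clade avoids $j,j'$, and $b$ of its children.
- Otherwise $h\le r_*+1=O(\log\log J)$. Some vertex then has at least $J^{1/h}\ge m+2$ children, of height $r\le r_*$. Take $k=\lfloor m/b^r\rfloor$ of them whose clades avoid $j,j'$.

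Below each chosen child, select a complete $b$-ary subtree reaching the leaves. Let $B$ be the set of all selected leaves, so $|B|\le m$. By (4) and Lemma 1,

$$1+I_v(B)\ge(1+\theta^2x_r)^k\ge e^{\kappa m/b}.$$

In $T$, the sets $[B]$ and $[\{j,j'\}]$ are disjoint. Moreover, $\rho_T(W\cup\{j,j'\})\ge\theta^{3h}\rho_T(W\cup v)$ for $W\subseteq B$.

*Step 3: amplification.* For nonempty $W\subseteq B$, consider in either tree

$$R(W)=\frac{\rho(W\cup\{j,j'\})^2}{\rho(W\cup j)\,\rho(W\cup j')}.$$

A branch outside $[W]$ has all of $W$ on one side. It contributes to $R(W)$ exactly when it separates one of $j,j'$ from $W$ and not the other. Thus $R(W)$ is the product of $\theta_e$ over $[\{j,j'\}]\setminus[W]$. Consequently $R_T(W)=\rho_T(\{j,j'\})$ and $R_{T'}(W)\ge\rho_{T'}(\{j,j'\})$.

By (8), one of the three sets $U$ appearing in $R(W)$ satisfies $|\log\rho_T(U)-\log\rho_{T'}(U)|\ge\tau/8$. For this set,

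$$|\rho_T(U)-\rho_{T'}(U)|\ge c\,\rho_T(W\cup\{j,j'\}).$$

Different sets $W$ give different sets $U$. With $D=B\cup\{j,j'\}$ we obtain $\Delta^2\ge c\,\theta^{6h}(e^{\kappa m/b}-1)$, which exceeds $J^{64}$ for large $C_1$. $\square$

### B.3. Recovery of the hierarchy

For $T,T'$ as in Lemma 2, take $w=(\rho_T-\rho_{T'})/\Delta$ on the nonempty subsets of $D$. By (5), the two means of $S$ differ by at least $(dJ^{32}-2)P$. Thresholding $S$ at their midpoint and using (7) shows that the likelihoods satisfy

$$\int\min(p_T,p_{T'})\le2\exp(-J^4).$$

Let $\mathcal T_0\subset\mathcal T$ consist of the hierarchies whose inheritance probabilities lie on a grid of mesh $1/(JP^2)$. There are at most $(2J)^{2J}$ topologies, so $\log|\mathcal T_0|=O(J\log P)=O(J^2)$.

The likelihood is a mixture over configurations of open branches. Each mixture weight is a product of at most $2JP^2$ factors $\theta_e$ or $1-\theta_e$. Every $T'\in\mathcal T$ therefore has some $T''\in\mathcal T_0$ of the same topology with $p_{T'}\le Cp_{T''}$ pointwise.

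For $C\ge1$ we have $\Pr_T(p_T\le Cp_{T''})\le C\int\min(p_T,p_{T''})$. A union bound shows that some hierarchy of the wrong topology has likelihood at least $p_T$ with probability at most $\exp\{O(J^2)-J^4\}$. This proves (i).

### B.4. Discovery of edges

By (i), we may assume that the regular hierarchy is known. For a clade $B$ of height $r$ with top $u$, put

$$L=\sum_{W\subseteq B}\rho(W\cup u)g_W.$$

This is the likelihood ratio of the quantized scores in $B$, given that the edge is present at $u$ and has no origin below $u$. Hence $0\le L\le(1+K)^{b^r}$ and

$$1+x_r=\mathbb E_0L^2=\int_0^\infty2t\Pr\nolimits_0(L>t)\,dt\le1+2b^r\log(1+K)\sup_{t\ge1}t^2\Pr\nolimits_0(L>t).$$

By Lemma 1, the supremum diverges with $r$. Fix constants $r,t$ such that $\alpha=\Pr_0(L>t)$ satisfies $t^2\alpha\ge4\theta^{-4}$. Then $\pi=\mathbb E_0(L;L>t)\ge t\alpha$ satisfies $\theta^2\pi\ge2\sqrt\alpha$. In particular, $0<\alpha\le1/4$.

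Let $k$ be the least integer with $\alpha^k\le1/(J^2P)$, so that $k=o(J)$. In a fixed planar drawing of $T$, take the leftmost $k$ clades of height $r$ below each of two children of the root. At most $4k+2h$ branches join their tops to the root. List a candidate edge if $L>t$ in all $2k$ clades.

*False entries.* Suppose the root is not an origin. We bound the expected number of listed edges according to the number of origins.

- With no origin, the contribution is at most $P^2\alpha^{2k}\to0$.
- With one origin, one group of $k$ clades has null scores. The contribution is at most $P^2(2J\varepsilon)\alpha^k\to0$.
- With two or more origins, condition on two specified vertices being origins. At least $2k-2$ clades have neither as a leaf. Independently, with probability at least $c$, each of these has all its leaf branches closed, no origin among its leaves, and $L\le t$. The contribution is at most $4d^2J^2(1-c)^{2k-2}$, which vanishes for large $A$ because $k\ge\log P/\log(1/\alpha)$.

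*True entries.* The root is the only origin with probability at least $\varepsilon/2$. The expected number of true entries is therefore at least

$$\tfrac12dP\,\theta^{4k+2h}\pi^{2k}\ge\tfrac12dP\,\theta^{2h}4^k\alpha^k\ge\tfrac12d\alpha\,\theta^{2h}J^{-2}4^k. \tag{9}$$

With $3\delta=\log4/\log(1/\alpha)$ we have $4^k\ge P^{3\delta}$, so (9) exceeds $P^{2\delta}$ for large $A$. The count is binomial, and (ii) follows. $\square$

## Appendix C: Proof of Theorem 1(b)

**Lemma 3.** *Let $T$ be regular, $0<x<\chi_*$ and $0<\eta\le1/J$. Then, for every vertex $v$,*

$$\sum_Wx^{|W|}\big(\mathbb E\eta^{k_v(W)}\big)^2\le C,\qquad\sum_{W\ne\emptyset}x^{|W|}\big(\mathbb E\eta^{k(W)}\big)^2\le C(\eta^2J+\eta^4J^4).$$

*Proof.* Regard $v$ as the root. The clusters divide $W$ into a possibly empty block $W_0$ in the cluster of $v$, and nonempty blocks $W_1,\dots,W_k$. Let $u_l$ be the vertex nearest to $v$ in the subtree spanned by $W_l$.

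The set $V=\{u_1,\dots,u_k\}$ determines the blocks. Indeed, an individual belongs to the block of the first member of $V$ on its path to $v$, or to $W_0$ if there is none. The probability $f_V(W)$ of obtaining a given $V$ is therefore at most

$$\rho(W_0\cup v)\prod_l\rho(W_l\cup u_l).$$

By Lemma 1, $|f_V|_x^2\le M^{|V|+1}$. Since $\mathbb E\eta^{k_v(W)}=\sum_V\eta^{|V|}f_V(W)$, the triangle inequality bounds its norm by $\sqrt M(1+\eta\sqrt M)^{2J}\le C$.

For the second sum, use the original root and assign a vertex $u_l$ to every block, so that $|f_V|_x^2\le M^{|V|}$. The terms with $|V|\ge2$ have total norm at most

$$\sum_{k\ge2}(2J\eta\sqrt M)^k/k!\le C\eta^2J^2.$$

The terms with $|V|=1$ sum to $\eta\rho(W)$. Grouping the sets $W$ by their last common ancestor bounds the squared norm of this part by $2JM\eta^2$. $\square$

In this appendix let $g=\ell-1$. Relative to the null law, the density of the scores of one candidate edge, and their density given that the edge is in $G^v$, are respectively

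$$q=\sum_W\mathbb E\varepsilon^{k(W)}g_W,\qquad L_v=\sum_W\mathbb E\varepsilon^{k_v(W)}g_W.$$

*Proof of (i).* By Lemma 3, the Kullback–Leibler divergence of the full data from the null law satisfies

$$\mathrm{KL}(p_T\,\|\,p_0)\le P^2\,\mathbb E_0(q-1)^2\le CJ. \tag{10}$$

Let $N$ be the number of sibling families containing an individual whose proposal is correct. There are at most $bN$ correct proposals.

Under the null law, the proposals are independent of $T$. Any $k$ given disjoint pairs are all sibling pairs with probability at most

$$\prod_{i=0}^{k-1}\frac{b-1}{J-2i-1}\le(C/J)^k.$$

Hence $\Pr_0(N\ge k)\le\binom Jk(C/J)^k\le C^k/k!$, and $\mathbb E_0J^N\le e^{CJ}$. Apply the variational inequality $\mathbb Ef\le\mathrm{KL}+\log\mathbb E_0e^f$ to the joint law of $T$ and the data, with $f=N\log J$. This gives $\mathbb EN\le CJ/\log J$.

*Proof of (ii).* We use the following inequality of Rio (2009, Proposition 2.1). If $s\ge2$ and $U,V\in L^s$ satisfy $\mathbb E(V\mid U)=0$, then

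$$\|U+V\|_s^2\le\|U\|_s^2+(s-1)\|V\|_s^2.$$

Applying it to one individual at a time gives, under the null law,

$$\Big\|\sum_Ww(W)g_W\Big\|_s\le|w|_{x(s)},\qquad x(s)=(s-1)\|g\|_s^2. \tag{11}$$

As $s\downarrow2$, $x(s)\to\chi$. Fix $s>2$ with $x(s)<\chi_*$. Lemma 3 then gives $\|L_v\|_s\le C$.

An edge is absent from all individuals with probability at least $1/2$, so $q\ge1/2$. Its posterior probability of belonging to $G^v$ is therefore $\varepsilon L_v/q\le2\varepsilon L_v$. For any proposal $\hat a$ and any $R>0$,

$$\Pr(\hat a\in G^v)\le2\varepsilon R+P^2\varepsilon\,\mathbb E_0(L_v;L_v>R)\le C(R/P+PR^{1-s}). \tag{12}$$

The second term accounts for the event that some edge of $G^v$ has $L_v>R$. Take $R=P^{2/s}$ and sum over $v$. The result is $O(JP^{2/s-1})$, which is at most $P^{-\delta}$ for small $\delta$ and large $A$. $\square$

## Appendix D: Proofs of the Propositions

*Proof of Proposition 1.* Use the quantized $g$ of Appendix B. For a proposed clade $B$ of height $r$ with top $v$, put

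$$F_B=\sum_{\emptyset\ne W\subseteq B}\rho(W\cup v)g_W.$$

This is computed in $O(|B|)$ steps from $1+F_B=\prod_u(1+\theta F_{B_u})$. For each set $U$ of one or two individuals outside $B$, calculate

$$\hat\rho(U)=\frac1{dPx_rx^{|U|}}\sum_aF_B(Z_a)g_U(Z_a).$$

Suppose that $B$ is a true clade with its true topology, and $|B|=O(\log J)$. Then $\rho(W\cup U)=\rho(W\cup v)\rho(U\cup v)$ for nonempty $W\subseteq B$. Equations (5) and (6) give, with probability at least $1-2J^{-5}$,

$$|\hat\rho(U)-\rho(U\cup v)|\le Cx_r^{-1/2}\log J. \tag{13}$$

Let $r_0$ and $r_1$ be the least integers with $b^{r_0}\ge C_2\log\log J$ and $b^{r_1}\ge C_2\log J$. By Lemma 1, for large $C_2$, the error in (13) is $o(\theta^{2r+3})$ uniformly over $r_0\le r\le r_1$. At $r=r_1$ it is $o(\theta^{3h})$.

The other individuals below the parent of $v$ have $\rho(\{j,v\})=\theta^{r+2}$, while all remaining individuals have values at most $\theta^{r+4}$. For two individuals of the first kind, $\rho(\{j,j',v\})=\theta^{r+2+l}$, where $l\le r+1$ is the height of their last common ancestor. Rounding $\hat\rho$ to powers of $\theta$ therefore gives the clade of height $r+1$ with its topology.

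Repeat this step up to height $r_1$. There, rounding gives all the values $\rho(U\cup v)$. These determine all remaining distances, and hence $T$.

Run this procedure from every ordered $b^{r_0}$-tuple of individuals, discarding runs that do not produce a regular hierarchy. For one fixed correct tuple, a union bound over $O(J^2\log J)$ instances of (13) shows that $T$ is produced with probability tending to one. By Appendix B.3, it then has the highest likelihood with probability tending to one. Each run, including evaluation of the likelihood by belief propagation, costs $P^2J^{O(1)}$ operations. $\square$

*Proof of Proposition 2.* We may permute the scores of each candidate edge independently and uniformly. Let $N$ be the number of individuals carrying a given edge. Given $N$, a fixed set $W$ of positions consists of carriers with probability at most $(N/J)^{|W|}$.

Take $s$ from the Assumption. For $N\le\sqrt J$, inequality (11) bounds the squared $L^s$ norm of the conditional likelihood ratio by $(1+x(s)/J)^J\le C$. Apply the argument for (12) to the subprobability density of the scores on $\{N\le\sqrt J\}$, given that the edge is in $G$. The probability of proposing an edge of $G$ with at most $\sqrt J$ carriers is then $O(P^{2/s-1})$.

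It remains to exclude larger $N$. Choose $\gamma$ with $\max(1,b\theta)<\gamma<\sqrt b$, and choose $\bar z>0$ such that $(1+\theta z)^b-1\le\gamma z$ on $[0,\bar z]$. Put $z_0=\bar z\gamma^{-h}$.

For a clade $B$ of height $r$ with top $v$, let $z_r=\sum_{\emptyset\ne W\subseteq B}z_0^{|W|}\rho(W\cup v)$. Then $z_{r+1}=(1+\theta z_r)^b-1$, so $z_r\le\bar z$ for all $r\le h$. The block decomposition in the second part of Lemma 3 gives

$$\mathbb E(1+z_0)^N=\sum_Wz_0^{|W|}\mu(W)\le(1+\varepsilon\bar z)^{2J}\le2.$$

Since $z_0\sqrt J$ grows as a power of $J$, Markov's inequality gives $\Pr(N>\sqrt J)\le2\exp(-J^c)$. This is $o(P^{-2})$, and a union bound over candidate edges completes the proof. $\square$

## Appendix E: Proof of Theorem 2

Let $X_i^j,Y_p^j\in\mathbb R^n$ collect the experiments on individual $j$. For $a=(i,p)$, put $Z_a^j=(X_i^j,Y_p^j)$. If the edge is absent, this vector is standard normal. If it is present, it consists of $n$ standard normal pairs with correlation $\beta_{pi}$. For each single candidate edge, the scores thus follow the model of Section 2. The Gaussian integral $\mathbb E_0\ell^s$ is finite when $(s-1)\bar\beta<1$, which allows some $s>2$.

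In this appendix the null law makes all data independent and standard normal. By Mehler's formula, the likelihood ratios of one target for two coefficient vectors $\beta,\beta'\in\mathbb R^P$ have null inner product

$$(1-\langle\beta,\beta'\rangle)^{-n}. \tag{14}$$

In particular, $\mathbb E_0(\ell-1)^2=\Lambda_1-1=\chi$.

If $\Gamma$ has the Gamma($n,1$) law and $\phi(t)=\mathbb Ee^{t\beta_1\beta_1'}$, then $\Lambda_k=\mathbb E\phi(\Gamma)^k$. Lyapunov's inequality gives $\Lambda_k\le(1+\chi_+)^k$ for $k\le d$, and hence $\chi\le\chi_+$.

### E.1. Above the threshold

Quantize with a product partition of $\mathbb R^n\times\mathbb R^n$. Both marginals of $Q_1$ are standard normal, so $g$ integrates to zero in either argument. The same is then true of $F(X_i,Y_p)$, where the arguments collect the individuals in $D$. Equation (5), Lemma 2 and the grid argument are unchanged. For (a)(i), it suffices to prove (7).

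We use a special case of Giné, Latała and Zinn (2000, Theorem 3.3). Let $U$ be the sum of a kernel $F$ over all pairs from two independent i.i.d. samples, each of size at most $P$. Suppose that $F$ has mean zero in each argument, $\mathbb EF^2=1$ and $|F|\le H$. Then

$$\Pr(|U|\ge u)\le C\exp\Big[-c\min\Big\{\frac{u^2}{P^2},\frac uP,\Big(\frac u{H\sqrt P}\Big)^{2/3},\Big(\frac uH\Big)^{1/2}\Big\}\Big].$$

For $H\le P^{1/4}$, this implies $\|U\|_k\le Ck^2P$ for all $k\ge2$.

Form the bipartite graph that joins input $i$ to target $p$ when $i$ is a parent of $p$ in some individual of $D$. Each target has degree at most $dJ$. Each input has a binomial degree with mean at most $dJ$. Except with probability $Pe^{-J^5}$, all degrees are therefore at most $J^5$. Condition on networks with this property.

Color each side with at most $J^{10}+1$ colors, so that two inputs or two targets with a common neighbor have different colors. Between an input class and a target class, the adjacent pairs form a matching. The matched pairs, unmatched inputs and unmatched targets are mutually independent units.

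Toss a fair coin for each unit. Retain an input if its unit shows heads, and a target if its unit shows tails. The retained variables form two independent standard normal samples. Each nonadjacent pair is retained with probability $1/4$, and no adjacent pair is retained. By Jensen's inequality, the sum of $F$ over nonadjacent pairs in the two classes has $L^k$ norm at most $Ck^2P$. The centered sum over matched pairs has norm at most $CH\sqrt{kP}$, by independence.

Summing over all pairs of colors, with $k=J^5$, gives

$$\|S-\mathbb E(S\mid\text{networks})\|_k\le CJ^{30}P.$$

By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-J^5}$.

Finally, $\mathbb E(S\mid\text{networks})$ is a sum of $P$ independent terms, one per target, each bounded by $dJH$. By Hoeffding's inequality, it is within $P$ of its mean except with probability $2e^{-J^5}$, for large $A$. Since $\log P=o(J)$, these bounds prove (7).

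For (a)(ii), the expectations in Appendix B.4 are unchanged. Let $E_p$ be the event that the latent edge into $p$ from the first group is listed, and let $N=\sum_p\mathbf 1_{E_p}$. Then $\mathbb EN\ge P^{2\delta}/d$.

Given the networks, $E_p$ and $E_{p'}$ are independent unless some input is a parent of $p$ at one vertex and of $p'$ at some vertex. Given all variables that determine $E_p$, this overlap has probability $O(J^2/P)$. Hence

$$\Pr(E_p\cap E_{p'})\le\Pr(E_p)\{\Pr(E_{p'})+CJ^2/P\},$$

and $\operatorname{Var}N\le CJ^2\,\mathbb EN$. Chebyshev's inequality gives (a)(ii) for large $A$.

### E.2. Below the threshold

Choose $t>1$ and $0<x<\chi_*$ with $(1+\chi_+)^t\le1+x$. Let $q_p$ be the likelihood ratio of target $p$ over all individuals, given the inputs and $T$.

Take two independent copies of the parent processes of $p$. Let $N$ count the pairs (individual, group) at which they agree. By (14) and the bound on $\Lambda_k$, we have $\mathbb E_0q_p^2\le\mathbb E(1+\chi_+)^N$.

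Consider one group, and suppose that $k$ and $k'$ clusters meet $W$ in the two copies. Cluster labels are independent and uniform, so the copies agree on $W$ with conditional probability at most $\varepsilon^{\max(k,k')}\le\varepsilon^{(k+k')/2}$. Lemma 3 with $\eta=\sqrt\varepsilon$ gives

$$\mathbb E(1+x)^N\le\Big\{\sum_Wx^{|W|}\big(\mathbb E\eta^{k(W)}\big)^2\Big\}^d\le1+CJ/P. \tag{15}$$

Thus $\mathbb E_0(q_p-1)^2\le CJ/P$. Targets are independent given the inputs and $T$, so (10) holds and (b)(i) follows as before.

For (b)(ii), fix $v$ and $a=(i,p)$, and let $q_a$ be the likelihood ratio of target $p$ given $a\in G^v$. Its null conditional expectation given $Z_a$ is $L_v$. By Appendix C, $\|L_v\|_s\le C$ for some $s>2$.

Now condition both copies on $a\in G^v$. Write $N=N_1+N_2$, where $N_1$ counts the individuals carrying $a$ in both copies. The argument for (15), with $k_v$ in the group of $i$, gives $\mathbb E(1+x)^N\le C$. Also $\Pr(N_2>0)\le dJ\varepsilon$.

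We have $\mathbb E_0L_v^2=\mathbb E(1+\chi)^{N_1}$. On $\{N_2=0\}$, the expression for $\mathbb E_0q_a^2$ obtained from (14) has this same integrand. Hölder's inequality therefore gives

$$\mathbb E_0(q_a-L_v)^2=\mathbb E_0q_a^2-\mathbb E_0L_v^2\le\mathbb E\{(1+\chi_+)^N;N_2>0\}\le C(J/P)^{1-1/t}.$$

For $R\ge\sqrt P$ we have $\Pr_0(q_a>R)\le1/R$, and hence

$$\mathbb E_0(q_a;q_a>R)\le\frac2R\Big\{\mathbb E_0(q_a-L_v)^2+\|L_v\|_s^2R^{2/s-1}\Big\}\le\frac{CP^{-3\gamma}}R \tag{16}$$

for some constant $0<\gamma\le1/4$. Take $R=P^{1-2\gamma}$. By (16), some $a\in G^v$ has $q_a>R$ with probability $O(P^{-\gamma})$.

By (15) and Chebyshev's inequality,

$$\sum_p\Pr(q_p<P^{-\gamma})\le P^{-\gamma}\sum_p\Pr\nolimits_0(q_p<1/2)\le CJP^{-\gamma}.$$

If $q_a\le R$ and $q_p\ge P^{-\gamma}$, the posterior probability that $a\in G^v$ is $\varepsilon q_a/q_p\le dP^{-\gamma}$. Any proposal therefore belongs to $G^v$ with probability $O(JP^{-\gamma})$. Summing over $v$ and taking $A$ large proves (b)(ii). $\square$

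## References

Chen, L., Josephs, N., Kolaczyk, E. D. and Lin, L. (2026). Hierarchical clustering of networks via hierarchical distance matrices. arXiv:2607.29296.

Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. Ser. B* **76** 373–397.

Daskalakis, C., Mossel, E. and Roch, S. (2011). Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture. *Probab. Theory Related Fields* **149** 149–189.

Deshpande, Y. and Montanari, A. (2015). Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.* **15** 1069–1128.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

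Hajek, B., Wu, Y. and Xu, J. (2018). Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. *J. Appl. Probab.* **55** 325–352.

Janson, S. and Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* **32** 2630–2649.

Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* **37** 1463–1481.

Mossel, E. (2004). Phase transitions in phylogeny. *Trans. Amer. Math. Soc.* **356** 2379–2404.

Mossel, E. and Peres, Y. (2003). Information flow on trees. *Ann. Appl. Probab.* **13** 817–844.

Mossel, E., Roch, S. and Sly, A. (2011). On the inference of large phylogenies with long branches: How long is too long? *Bull. Math. Biol.* **73** 1627–1644.

Mossel, E. and Steel, M. (2004). A phase transition for a random cluster model on phylogenetic trees. *Math. Biosci.* **187** 189–203.

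Oates, C. J., Korkola, J., Gray, J. W. and Mukherjee, S. (2014). Joint estimation of multiple related biological networks. *Ann. Appl. Stat.* **8** 1892–1919.

Oates, C. J. and Mukherjee, S. (2014). Joint structure learning of multiple non-exchangeable networks. In *Proc. 17th International Conference on Artificial Intelligence and Statistics*.

Oates, C. J., Smith, J. Q., Mukherjee, S. and Cussens, J. (2016). Exact estimation of multiple directed acyclic graphs. *Stat. Comput.* **26** 797–811.

Penfold, C. A., Buchanan-Wollaston, V., Denby, K. J. and Wild, D. L. (2012). Nonparametric Bayesian inference for perturbed and orthologous gene regulatory networks. *Bioinformatics* **28** i233–i241.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

Semple, C. and Steel, M. (2003). *Phylogenetics*. Oxford Univ. Press.

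Werhli, A. V. and Husmeier, D. (2008). Gene regulatory network reconstruction by Bayesian integration of prior knowledge and/or different experimental conditions. *J. Bioinform. Comput. Biol.* **6** 543–572.

Zhang, Q., Zheng, Y. and Honorio, J. (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. In *Proc. 38th International Conference on Machine Learning*. arXiv:2006.12598.
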